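\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tO}{\widetilde O}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Bal}{\textnormal{\scshape Balance}}

\title{A Short Proof of Efficient $\sqrt K$ Regret for Adversarial Linear MDPs
with Aggregate Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic linear Markov decision processes in which the transitions
are unknown, the losses are adversarial, and only the total loss of each episode
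is revealed. \citet{lwz} proved that a polynomial-time learner can guarantee
$\tO(d^5H^{9/2}\sqrt K)$ regret over $K$ episodes, with feature dimension $d$
and horizon $H$. We give a short proof of this result, with the improved bound
$\tO(d^4H^4\sqrt K)$.

The proof uses a different learner, which runs optimistic value iteration on a
randomly perturbed reward vector and plays the resulting policy. One potential
function determines the perturbation, yields the loss estimator, and bounds the
regret. No separation oracle, log-concave sampler, or self-concordant barrier is
needed. The only result we import is the standard self-normalized concentration
inequality.
\end{abstract}

\section{Introduction}

For adversarial linear Markov decision processes (MDPs) with unknown transitions
and bandit feedback, the regret of efficient algorithms fell in stages from
$K^{14/15}$ to $K^{3/4}$ \citep{luo,dai,sherman,lwzim}. \citet{lwz} reached
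$\sqrt K$, even under \emph{aggregate feedback}, where the learner sees only the
sum of the losses along its trajectory. \citet{kulkarni} and \citet{levy} also
obtain $\sqrt K$ regret efficiently, but their results for linear MDPs assume
that each step's loss is observed. We know of no other proof for aggregate
feedback.

The proof of \citet{lwz} works in the space of expected policy features. It runs
continuous exponential weights on an outer approximation of the unknown feasible
set. A Frank--Wolfe procedure then converts each proposed point into a mixture
of policies or into a cutting plane. This requires log-concave sampling, a bound
on the number of cuts, and three dynamic programs. The resulting bias is
controlled through the self-concordance of the entropic barrier.

We work in the space of reward vectors. Any reward vector can be handed to a
planner, so there is no feasibility constraint and nothing to convert. Let
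$f(y)$ be the planner's value for the reward vector $y$. The learner plans for
$y=z+W\xi$, where $\xi$ is Laplace noise, and the analysis follows the potential
\[
 \E_\xi\big[f(z+W\xi)-\ip{u}{z+W\xi}\big]-\log\det W,
\]
where $u$ is the expected feature vector of the comparator. Three observations
carry the proof. First, when the potential is stationary in $W$, the observed
loss times $W\xi$ is a nearly unbiased loss estimator. Second, optimism makes
the integrand nonnegative, so the bias and variance of this estimator inflate
the expectation by at most a \emph{factor} close to one. Third, $f$ is
homogeneous, so shrinking $(z,W)$ cancels this factor at a small cost in
$\log\det W$. Convexity of $f$ is never used, which lets us apply the argument
directly to least-squares value iteration.

The learner is a form of Follow-the-Perturbed-Leader \citep{kv}. The closest
algorithm of this type is that of \citet{wei}, for linear bandits with an exact
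optimization oracle. Our shrinking step is the counterpart of the
bias-correction bonus of \citet{lwz}, and our planner adapts ideas of
\citet{zanette} and \citet{cr}. Appendix~\ref{app:related} gives details.

Section~\ref{sec:prelim} states the theorem and Section~\ref{sec:alg} presents
the learner. Section~\ref{sec:regret} bounds the regret of one episode.
Section~\ref{sec:sub} analyzes the two subroutines and sums over episodes.
Section~\ref{sec:comp} accounts for the running time.

\section{Preliminaries}\label{sec:prelim}

The model is that of \citet{lwz}. There are state sets
$\mathcal S_1,\dots,\mathcal S_{H+1}$, an initial state $s_1$, a set of $A$
actions, and unknown transition kernels $P_h$. Losses $\ell_{k,h}(s,a)\in[0,1]$
are fixed in advance. In episode $k\in[K]$ the learner chooses a Markov policy
$\pi_k$. It observes the states $S_{k,h}$ and actions $A_{k,h}$ of the resulting
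trajectory, and the number $L_k=\sum_{h=1}^H\ell_{k,h}(S_{k,h},A_{k,h})$.

\paragraph{Linear MDPs.}
Known features $\phi_h(s,a)\in\R^d$ satisfy $\|\phi_h(s,a)\|\le1$. The losses
are $\ell_{k,h}=\phi_h^\top\theta_{k,h}$ with $\|\theta_{k,h}\|\le\sqrt d$. For
each bounded $g:\mathcal S_{h+1}\to\R$, linearity of the transitions gives
\[
 P_hg(s,a):=\E_{s'\sim P_h(\cdot\mid s,a)}[g(s')]=\phi_h(s,a)^\top w_h(g),
 \qquad \|w_h(g)\|\le\sqrt d\,\|g\|_\infty .
\]
Put $p=dH$, and split vectors $y\in\R^p$ into blocks $y_1,\dots,y_H\in\R^d$. Let
$\theta_k$ have blocks $\theta_{k,h}$, and let $\phi^\pi$ have blocks
$\E_{P,\pi}[\phi_h(S_h,A_h)]$. Thus $\|\theta_k\|\le\sqrt p$,
$\|\phi^\pi\|\le\sqrt H$, and the expected loss of $\pi$ in episode $k$ is
$\ip{\phi^\pi}{\theta_k}$. With $\cK=\{\phi^\pi:\pi\text{ Markov}\}$, the regret
is
\[
 \Reg_K=\sup_{u\in\cK}\ \E\sum_{k=1}^K\ip{\phi^{\pi_k}-u}{\theta_k}.
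\]

\begin{theorem}[Main result]\label{thm:main}
In every adversarial linear MDP with aggregate bandit feedback,
Algorithm~\ref{alg:main} has $\Reg_K=\tO(d^4H^4\sqrt K)$, and it always runs in
time polynomial in $K,d,H,A$.
\end{theorem}

We assume $K\ge36$, since otherwise $\Reg_K\le HK\le6H\sqrt K$.

\paragraph{Laplace noise.}
Throughout, $\xi\in\R^p$ has density $\rho(\xi)=2^{-p}e^{-\|\xi\|_1}$, and
$\sigma\in\{\pm1\}^p$ is its sign vector. We have $\E\xi=0$ and
$\E\xi\xi^\top=2I$, and $\|\xi\|_1$ has the $\mathrm{Gamma}(p,1)$ law. Since
$\|\xi-a\|_1\ge\sigma^\top(\xi-a)$,
\begin{equation}\label{eq:shift}
 \rho(\xi-a)\le\rho(\xi)\,e^{\sigma^\top a}\qquad\text{for all }a\in\R^p.
\end{equation}
Since $\nabla\rho=-\rho\sigma$ almost everywhere, integration by parts gives,
for Lipschitz $g:\R^p\to\R$,
\begin{equation}\label{eq:parts}
 \E[\nabla g(\xi)]=\E[g(\xi)\sigma],\qquad
 \E[\nabla g(\xi)\xi^\top]=\E[g(\xi)(\sigma\xi^\top-I)].
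\end{equation}

\paragraph{Notation.}
Unmarked norms are Euclidean or operator norms, and
$\|x\|_\Lambda^2=x^\top\Lambda x$. The standard basis vectors are $e_i$, and
$\delta_{ij}$ is the Kronecker delta. Factors polylogarithmic in $K,d,H,A$ are
absorbed in $\tO$. We twice use Taylor's bound
$e^x\le1+x+\frac12x^2e^{|x|}$.

\section{Algorithm Overview}\label{sec:alg}

The learner keeps a center $z\in\R^p$ and a matrix $W\in\R^{p\times p}$ with
$\det W>0$. For a large universal constant $C_\beta$, its parameters are
\[
 \eta=\frac1{11p^2\sqrt K},\qquad \tau=\frac1{KH\log(eA)},\qquad
 \beta=C_\beta\,d\sqrt{\log(KpA)} .
\]

\begin{algorithm}[ht]
\caption{Planning with balanced reward perturbations}\label{alg:main}
\begin{algorithmic}[1]
\For{$k=1,\dots,K$}
 \If{$k=1$ or $n\ge1$} \Comment{start an epoch}
  \State Build the planner \eqref{eq:Q}--\eqref{eq:f} from all past
   transitions; set $(z,W)\gets(0,I)$ and $n\gets0$.
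 \EndIf
 \State $(z,W)\gets\Bal(z,W)$ \Comment{Algorithm~\ref{alg:balance}}
 \State Draw $\xi_k\sim\rho$ and play $\pi_k=\pi^{z+W\xi_k}$. Observe the
  trajectory and $L_k$.
 \State Compute $\Delta_k$ by \eqref{eq:Delta}, and set
  $\gamma_k=2\eta\sqrt p\,\|\xi_k\|_1\Delta_k+3/K$.
 \State $(z,W)\gets e^{-\gamma_k}\,(z-\eta L_kW\xi_k,\ W)$
  \label{line:update}
 \State $n\gets n+\sum_h\nu_h(S_{k,h},A_{k,h})^2$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Step 1. Fix a planner for the epoch.}
Let $\mathcal D_h$ list the pairs $(\phi_h(S_{t,h},A_{t,h}),S_{t,h+1})$ from the
episodes $t$ before the current epoch. Define
\[
 \Lambda_h=I+\sum_{(x,s')\in\mathcal D_h}xx^\top,\qquad
 \widehat w_h(g)=\Lambda_h^{-1}\sum_{(x,s')\in\mathcal D_h}x\,g(s'),
\]
and the following functions of $(s,a)$:
\[
 \widehat P_hg=\phi_h^\top\widehat w_h(g),\qquad
 \nu_h=\|\phi_h\|_{\Lambda_h^{-1}},\qquad
 \omega_h=\frac{\beta\nu_h}{1+\beta\nu_h}.
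\]
Given a reward vector $y\ne0$, put $N=N(y)=\sqrt H\|y\|$. Starting from
$V_{H+1}=0$, the planner computes
\begin{align}
 Q_h&=\phi_h^\top y_h+(1-\omega_h)\widehat P_hV_{h+1}+2N\omega_h,
 &V_h(s)&=\tau N\log\sum_ae^{Q_h(s,a)/(\tau N)},\label{eq:Q}\\
 \pi_h^y(a\mid s)&\propto e^{Q_h(s,a)/(\tau N)},
 &f(y)&=V_1(s_1)+\tau N.\label{eq:f}
\end{align}
The more uncertain a regression estimate is, the further it is moved toward the
optimistic constant $2N$. Set $f(0)=0$. The functions $Q_h$, $V_h$ and $f$ are
smooth in $y\ne0$ and positively homogeneous of degree one.

We measure the uncertainty of a trajectory by
\begin{equation}\label{eq:Delta}
 U=1-\prod_{h=1}^H\big(1-\omega_h(S_h,A_h)\big),\qquad
 \Delta=\sqrt H\,(4U+1/K)\in[\sqrt H/K,\,5\sqrt H].
\end{equation}
Call the planner \emph{valid} if, for all $y\ne0$ and $u\in\cK$,
\begin{equation}\label{eq:valid}
 f(y)\ge\ip uy+\tau\|y\|,\qquad
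 \|\nabla f(y)-\phi^{\pi^y}\|\le\E_{P,\pi^y}[\Delta].
\end{equation}
In that case $\|\nabla f\|\le6\sqrt H$. Theorem~\ref{thm:planner} shows that all
planners are valid with high probability.

\paragraph{Step 2. Balance the perturbation.}
The function $\E f(z+W\xi)-\log\det W$ is stationary in $W$ when the matrix
\begin{equation}\label{eq:G}
 G=W^\top\E[\nabla f(z+W\xi)\,\xi^\top]=\E[f(z+W\xi)(\sigma\xi^\top-I)]
\end{equation}
equals $I$. The two expressions agree by \eqref{eq:parts}. Call $(z,W)$
\emph{balanced} if $\|G-I\|\le1/(18K)$. The procedure \Bal{} finds such a pair
by coordinate descent, without interacting with the MDP.

\paragraph{Step 3. Play, step, and shrink.}
The learner plans for a perturbed reward vector, moves $z$ against the loss
estimate $L_kW\xi_k$, and multiplies both $z$ and $W$ by $e^{-\gamma_k}$. The
amount of shrinkage is read off the trajectory just observed.

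\section{Regret Analysis and Shrinkage Design}\label{sec:regret}

Fix a comparator $u\in\cK$, and assume in this section that the planner is
valid. Then $f_u(y)=f(y)-\ip uy$ is positively homogeneous and Lipschitz, with
$\tau\|y\|\le f_u(y)\le7\sqrt H\|y\|$. Define
\[
 \Psi(z,W)=\E f_u(z+W\xi)-\log\det W+C_0,\qquad C_0=p\log(2p/\tau).
\]
Let $m$ be the largest norm among $z$ and the columns of $W$. The learner does
not know $u$, but it can compute
\[
 \Psi_-(z,W)=\tau m-\log\det W+C_0\qquad\text{and}\qquad\Psi_0=10p+C_0 .
\]

\begin{lemma}[Range of the potential]\label{lem:range}
We have $\Psi\ge\Psi_-\ge\tau m/2\ge0$ and $\Psi(0,I)\le\Psi_0$.
\end{lemma}

\begin{proof}
The vector $Y=z+W\xi$ has $\E Y=z$ and $\E[\sigma_jY]=We_j$. Hence
$\E\|Y\|\ge m$, which gives $\Psi\ge\Psi_-$. By Hadamard's inequality,
\[
 \log\det W\le p\log m=C_0+p\log\frac{\tau m}{2p}\le C_0+\frac{\tau m}2 .
\]
Finally, $\E f_u(\xi)\le7\sqrt H\sqrt{2p}\le10p$.
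\end{proof}

Let $\E_k$ denote expectation given everything before the draw of $\xi_k$. In
the next two lemmas, $(z,W)$ is the pair used in episode $k$, and we omit the
subscript $k$ from $\xi,L,\Delta,\gamma,\theta$.

\paragraph{Bounding the bias.}
If $G=I$ and $\nabla f(y)=\phi^{\pi^y}$ held exactly, then $LW\xi$ would be an
unbiased estimate of $\theta$. The next lemma accounts for both errors.

\begin{lemma}[Estimator bias]\label{lem:bias}
If $(z,W)$ is balanced, then
$\|\E_k[L\xi]-W^{-1}\theta\|_1\le2\sqrt p\,\E_k[\|\xi\|_1\Delta]$.
\end{lemma}

\begin{proof}
Let $D=\E[\nabla f(z+W\xi)\xi^\top]$, so that $\|D\|\le6\sqrt{2H}\le9\sqrt H$.
Since $\E_k[L\mid\xi]=\ip{\phi^{\pi_k}}\theta$, validity gives
\[
 \|\E_k[L\xi]-D^\top\theta\|_1
 =\big\|\E_k\big[\xi\,\ip{\phi^{\pi_k}-\nabla f(z+W\xi)}\theta\big]\big\|_1
 \le\sqrt p\,\E_k[\|\xi\|_1\Delta].
\]
From $G=W^\top D$ we get $D^\top-W^{-1}=(I-G^{-\top})D^\top$, and balance gives
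$\|I-G^{-\top}\|\le1/(9K)$. Therefore
$\|D^\top\theta-W^{-1}\theta\|_1\le p\sqrt H/K\le\E_k[\|\xi\|_1\Delta]$.
Add the two bounds.
\end{proof}

\paragraph{Cancelling bias and variance.}
The first term of $\gamma$ pays for this bias. The term $3/K$ pays for the
variance.

\begin{lemma}[Regret of one episode]\label{lem:step}
Let $(z,W)$ be balanced, and let $(z^+,W^+)$ be the result of
Line~\ref{line:update} of Algorithm~\ref{alg:main}. Then
\[
 \eta\,\E_k\ip{\phi^{\pi_k}-u}\theta
 \le\Psi(z,W)-\E_k\Psi(z^+,W^+)+\E_k[p\gamma+\eta\sqrt p\,\Delta].
\]
\end{lemma}

\begin{proof}
Let $\xi'\sim\rho$ be independent of everything else, with sign vector
$\sigma'$, and let $\E'$ integrate over it. By homogeneity,
$f_u(z^++W^+\xi')=e^{-\gamma}f_u(z+W(\xi'-\eta L\xi))$. Translate $\xi'$ and
apply \eqref{eq:shift} with $a=-\eta L\xi$. Because $f_u\ge0$, this gives
\begin{equation}\label{eq:mult}
 \Psi(z^+,W^+)-\Psi(z,W)
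 \le\E'\Big[f_u(z+W\xi')\big(e^{-\eta L\ip{\sigma'}{\xi}-\gamma}-1\big)\Big]
 +p\gamma .
\end{equation}
Fix $\sigma'$ and write the exponent as $X-3/K$, where
\[
 X=-\eta L\ip{\sigma'}\xi-2\eta\sqrt p\,\|\xi\|_1\Delta .
\]
Lemma~\ref{lem:bias} gives $\E_kX\le-\eta\ip{\sigma'}{W^{-1}\theta}$. Also
$|X|\le\lambda\|\xi\|_1$ with $\lambda=11\eta p=1/(p\sqrt K)$. Hence
$\E_kX\ge-1/6$, and the Gamma law of $\|\xi\|_1$ gives
\[
 \tfrac12\E_k[X^2e^{|X|}]\le\frac{\lambda^2p(p+1)}{2(1-\lambda)^{p+2}}
 \le\frac{\lambda^2p^2}{1-3p\lambda}\le\frac2K .
\]
So $\E_ke^X\le1+\E_kX+2/K\le(1+\E_kX)(1+3/K)$, and therefore
\[
 \E_ke^{X-3/K}-1\le\E_kX\le-\eta\ip{\sigma'}{W^{-1}\theta}.
\]
Insert this in \eqref{eq:mult}, again using $f_u\ge0$. By \eqref{eq:parts},
$\E'[f_u(z+W\xi')\sigma']=W^\top(\E\nabla f(z+W\xi)-u)$, so
\[
 \E_k\Psi(z^+,W^+)-\Psi(z,W)
 \le-\eta\ip{\E\nabla f(z+W\xi)-u}\theta+p\,\E_k\gamma .
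\]
By validity, replacing $\nabla f(z+W\xi)$ with $\phi^{\pi_k}$ costs at most
$\eta\sqrt p\,\E_k\Delta$.
\end{proof}

\section{From past transitions to a policy distribution}\label{sec:sub}

Lemma~\ref{lem:step} needs a balanced pair and a valid planner. We supply them
in this order.

\subsection{Balancing the perturbation}

Set $M=\lceil C_Mp^2K\Psi_0/\tau\rceil$ for a large universal constant $C_M$.

\begin{algorithm}[ht]
\caption{$\Bal(z,W)$}\label{alg:balance}
\begin{algorithmic}[1]
\For{$M^4+1$ iterations}
 \State If $\Psi_-(z,W)>\Psi_0$, set $(z,W)\gets(0,I)$. \label{line:reset}
 \State Let $\widehat G$ be the average of $M^{10}$ fresh samples of
  $f(z+W\xi)(\sigma\xi^\top-I)$.
 \State Choose $(i,j)$ maximizing $|(\widehat G-I)_{ij}|$. If this value is at
  most $3/M$, \Return $(z,W)$. \label{line:test}
 \State $W\gets W(I+te_ie_j^\top)^{-1}$, where
  $t=M^{-2}\operatorname{sign}\big((\widehat G-I)_{ij}\big)$.
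  \label{line:move}
\EndFor
\State \Return $(z,W)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Balancing]\label{lem:balance}
Suppose the planner is valid. For any input with $\det W>0$, with probability at
least $1-K^{-2}$, \Bal{} returns a balanced pair without increasing $\Psi$.
\end{lemma}

\begin{proof}
Every step preserves $\det W>0$. By Lemma~\ref{lem:range}, Line~\ref{line:reset}
never increases $\Psi$, and after it $\Psi_-\le\Psi_0$ and $m\le2\Psi_0/\tau$.
At $Y=z+W\xi$, both $|f(Y)|$ and $f_u(Y)$ are at most
$7\sqrt H\,m(1+\|\xi\|_1)$. Put $X_{ij}=\sigma_i\xi_j-\delta_{ij}$, so that
$|X_{ij}|\le1+|\xi_j|$. Since the $|\xi_j|$ are independent standard
exponentials, after Line~\ref{line:reset} each of
\begin{equation}\label{eq:moments}
 \Psi(z,W),\qquad \E[f(Y)^2X_{ij}^2]^{1/2},\qquad
 \E[f_u(Y)X_{ij}^2e^{|X_{ij}|/2}]
\end{equation}
is $O(\sqrt H\,p\Psi_0/\tau)$, and hence at most $M$. By Chebyshev's inequality,
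every entry of every $\widehat G$ is within $1/M$ of the corresponding entry of
$G$, except with probability $(M^4+1)p^2M^{-6}\le K^{-2}$. Assume this event. A
return at Line~\ref{line:test} then has $\|G-I\|\le4p/M\le1/(18K)$.

Now consider Line~\ref{line:move}, with result $W'$. In the integral
$\E f_u(z+W'\xi)$, substitute $\xi+t\xi_je_i$ for $\xi$. The Jacobian is
$1+t\delta_{ij}\le e^{t\delta_{ij}}$, so \eqref{eq:shift} and
\eqref{eq:moments} give
\[
 \E f_u(z+W'\xi)\le\E[f_u(Y)e^{-tX_{ij}}]\le\E f_u(Y)-tG_{ij}+Mt^2 .
\]
Here $\E[f_u(Y)X_{ij}]=G_{ij}$ follows from \eqref{eq:parts} and $\E\xi=0$. The
term $-\log\det W$ increases by $\log(1+t\delta_{ij})\le t\delta_{ij}$. Thus
$\Psi$ changes by at most
\[
 -t(G-I)_{ij}+Mt^2\le-2M^{-3}+M^{-3}=-M^{-3}.
\]
We have $\Psi\le M$ before the first such move and $\Psi\ge0$ always. So there
are at most $M^4$ moves, and the procedure returns at Line~\ref{line:test}.
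\end{proof}

\subsection{Planning with an accurate gradient}\label{sec:planner}

We need the usual regression confidence bound, for a class containing the value
functions and their derivatives in $y$. Consider functions of $(s,a)$ of the
form
\begin{equation}\label{eq:class}
 q=\phi_h^\top w+\frac{\phi_h^\top w'+b\|\Gamma\phi_h\|}{1+\|\Gamma\phi_h\|},
 \qquad w,w'\in\R^d,\quad b\in\R,\quad\Gamma\in\R^{d\times d}.
\end{equation}
Let $\cV_h$ consist of the functions $g:\mathcal S_h\to[-5,5]$ that can be
written as
\[
 g(s)=\sum_a\pi(a\mid s)\big(\widetilde q(s,a)-\alpha\log\pi(a\mid s)\big),
 \qquad\pi(a\mid s)\propto e^{q(s,a)/\tau},
\]
where $q$ and $\widetilde q$ have the form \eqref{eq:class} and all scalar
parameters, including $\alpha$, are at most $5K+\beta$ in absolute value. Put
$\cV_{H+1}=\{0\}$. The following lemma is proved in Appendix~\ref{app:conf} by
the covering argument of \citet{jin}.

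\begin{lemma}[Uniform confidence]\label{lem:conf}
With probability at least $1-1/K$, in every epoch and for all $h\in[H]$ and
$g\in\cV_{h+1}$, we have $|\widehat P_hg-P_hg|\le\beta\nu_h$ pointwise.
\end{lemma}

\begin{theorem}[Validity of the planner]\label{thm:planner}
On the event of Lemma~\ref{lem:conf}, the planner of every epoch is valid.
\end{theorem}

\begin{proof}
By homogeneity we may assume $N(y)=1$. Write $\pi=\pi^y$. For $v\in\R^p$ with
$N(v)=1$, let a dot denote the derivative at $y$ in direction $v$. Then
$|\dot N|\le1$ and $\sum_h\|v_h\|\le1$. Differentiating \eqref{eq:Q} gives
\begin{equation}\label{eq:dot}
\begin{aligned}
 \dot Q_h&=\phi_h^\top v_h+(1-\omega_h)\widehat P_h\dot V_{h+1}
           +2\dot N\omega_h,\\
 \dot V_h(s)&=\sum_a\pi_h(a\mid s)
   \big(\dot Q_h(s,a)-\tau\dot N\log\pi_h(a\mid s)\big).
\end{aligned}
\end{equation}
For $v=y$, homogeneity gives $\dot N=1$, $\dot Q_h=Q_h$ and $\dot V_h=V_h$.

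We show by backward induction, for all such $v$ at once, that
\[
 \dot V_h\in\cV_h\qquad\text{and}\qquad
 \|\dot V_h\|_\infty\le3+\sum_{t=h}^H(\|v_t\|+\tau\log A)\le5 .
\]
This holds for $h=H+1$. Suppose it holds for $h+1$. Since
$(1-\omega_h)\beta\nu_h=\omega_h$, Lemma~\ref{lem:conf} gives a function $c_h$
of $(s,a)$ with
\begin{equation}\label{eq:stop}
 \dot Q_h=\phi_h^\top v_h+(1-\omega_h)P_h\dot V_{h+1}+\omega_hc_h,
 \qquad|c_h-2\dot N|\le1 .
\end{equation}
Hence $|\dot Q_h|\le\|v_h\|+\max\{3,\|\dot V_{h+1}\|_\infty\}$. The entropy term
in \eqref{eq:dot} adds at most $\tau\log A$, which proves the norm bound. Both
$Q_h$ and $\dot Q_h$ have the form \eqref{eq:class}, with
$\Gamma=\beta\Lambda_h^{-1/2}$ and with $w'$ equal to $\widehat w_h(V_{h+1})$ or
$\widehat w_h(\dot V_{h+1})$. These vectors have norm at most $5K$, by the
induction hypothesis for the directions $y$ and $v$. So $\dot V_h\in\cV_h$, and
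the induction is complete.

Equation~\eqref{eq:stop} is a Bellman equation for the \emph{true} MDP, stopped
with probability $\omega_h$ for a final payoff $c_h$. Both parts of
\eqref{eq:valid} follow from it.

\emph{Optimism.} Take $v=y$, so that $c_h\ge1$. Let $J_h$ be the true value
function of any Markov policy for the rewards $\phi_h^\top y_h$. Then
$|J_h|\le1$. If $V_{h+1}\ge J_{h+1}$, then \eqref{eq:stop} gives
$Q_h\ge\phi_h^\top y_h+P_hJ_{h+1}$, and so $V_h\ge\max_aQ_h\ge J_h$. Thus
$V_1(s_1)\ge\ip uy$ for every $u\in\cK$. Since $N\ge\|y\|$, the first inequality
in \eqref{eq:valid} follows.

\emph{Gradient.} Now let $J_h$ be the true value function of $\pi$ for the
rewards $\phi_h^\top v_h$. Since $|c_h-P_hJ_{h+1}|\le4$, the error
$\varepsilon_h=|\dot V_h-J_h|$ satisfies
\[
 \varepsilon_h(s)\le\sum_a\pi_h(a\mid s)
 \big[(1-\omega_h)P_h\varepsilon_{h+1}+4\omega_h\big](s,a)+\tau\log A .
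\]
Along any trajectory, $\sum_h\omega_h\prod_{t<h}(1-\omega_t)=U$. Unrolling the
recursion therefore gives
\[
 |\ip{\nabla f(y)-\phi^\pi}v|\le\varepsilon_1(s_1)+\tau
 \le4\E_{P,\pi}[U]+H\tau\log A+\tau\le4\E_{P,\pi}[U]+1/K .
\]
Maximizing over $\|v\|=H^{-1/2}$ proves the second inequality.
\end{proof}

\subsection{Final Regret Bound}

\begin{proof}[Proof of the regret bound in Theorem~\ref{thm:main}]
Let $\nu_{k,h}=\nu_h(S_{k,h},A_{k,h})\le1$, computed with the planner in use in
episode $k$. For a fixed layer and epoch, the sum $x$ of the $\nu_{k,h}^2$ is at
most $2$, by the rule for ending an epoch. Adding the data of this epoch
multiplies $\det\Lambda_h$ by at least $1+x\ge e^{x/2}$, because
$\det(I+B)\ge1+\operatorname{tr}B$ for $B\succeq0$. The determinant starts at
$1$ and never exceeds $(1+K)^d$. Hence
\[
 \sum_{k,h}\nu_{k,h}^2\le2p\log(1+K).
\]
In particular, there are at most $1+2p\log(1+K)$ epochs. Moreover
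$U_k\le\beta\sum_h\nu_{k,h}$, so
\begin{equation}\label{eq:sumDelta}
 \sum_k\Delta_k^2\le32H^2\beta^2\sum_{k,h}\nu_{k,h}^2+2H/K=\tO(p^3).
\end{equation}

Fix $u\in\cK$. Let $\chi_k$ be the indicator that, in episodes $1,\dots,k$,
every planner is valid and every call to \Bal{} satisfies the conclusion of
Lemma~\ref{lem:balance}. It is determined before $\xi_k$ is drawn, and
$\Pr(\chi_K=0)\le2/K$. When $\chi_k=1$, let $\Psi_k$ and $\Psi_k^+$ be the
potential just before and just after the update of episode $k$. Otherwise set
both to zero. Both are nonnegative. By Lemmas~\ref{lem:range}
and~\ref{lem:balance}, $\Psi_k\le\Psi_0$ if $k$ starts an epoch, and
$\Psi_k\le\Psi_{k-1}^+$ otherwise. So $\sum_k(\Psi_k-\Psi_k^+)$ is at most
$\Psi_0$ times the number of epochs, which is $\tO(p^2)$.

Multiply Lemma~\ref{lem:step} by $\chi_k$, take expectations, and sum over $k$.
The same lemma shows inductively that these expectations are finite. Episodes
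with $\chi_k=0$ contribute at most $HK\cdot2/K$ to the regret. Thus
\[
 \E\sum_k\ip{\phi^{\pi_k}-u}{\theta_k}
 \le2H+\frac{\tO(p^2)+3p}\eta
   +\sqrt p\;\E\sum_k(2p\|\xi_k\|_1+1)\Delta_k .
\]
The middle term is $\tO(p^4\sqrt K)$. Since $\E(2p\|\xi\|_1+1)^2\le16p^4$,
Cauchy--Schwarz and \eqref{eq:sumDelta} bound the last term by
$4p^{5/2}\sqrt K\cdot\tO(p^{3/2})=\tO(p^4\sqrt K)$. These bounds do not depend
on $u$, and $p=dH$.
\end{proof}

\section{Computation}\label{sec:comp}

We count arithmetic operations, evaluations of features and elementary
functions, and scalar random draws. The function $Q_h$ is determined by $y$,
$\Lambda_h$ and the vector $\widehat w_h(V_{h+1})$. To compute this vector we
need $V_{h+1}$ only at the at most $K$ states stored in $\mathcal D_h$. Once the
matrices $\Lambda_h$ have been inverted, a backward pass of $O(KHAd^2)$
operations therefore yields $f(y)$. After this pass, $\pi_h^y(\cdot\mid s)$ can
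be evaluated at any state in $O(Ad^2)$ operations.

Each episode makes $O(M^{14})$ passes, and $M=\tO(p^3HK^2)$. The running time is
therefore polynomial on every execution, which completes the proof of
Theorem~\ref{thm:main}. The degree of this polynomial is large, and we have not
tried to reduce it.

\begin{thebibliography}{99}\small

\bibitem[Abbasi-Yadkori et~al.(2011)]{aps}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear
stochastic bandits. \emph{NeurIPS}, 2011.

\bibitem[Abernethy et~al.(2014)]{alst}
J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari. Online linear optimization via
smoothing. \emph{COLT}, 2014.

\bibitem[Awerbuch and Kleinberg(2004)]{ak}
B.~Awerbuch and R.~Kleinberg. Adaptive routing with end-to-end feedback:
distributed learning and geometric approaches. \emph{STOC}, 2004.

\bibitem[Brafman and Tennenholtz(2002)]{rmax}
R.~Brafman and M.~Tennenholtz. R-max: a general polynomial time algorithm for
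near-optimal reinforcement learning. \emph{JMLR}, 2002.

\bibitem[Cassel et~al.(2024)]{clrs}
A.~Cassel, H.~Luo, A.~Rosenberg, and D.~Sotnikov. Near-optimal regret in linear
MDPs with aggregate bandit feedback. arXiv:2405.07637, 2024.

\bibitem[Cassel and Rosenberg(2024)]{cr}
A.~Cassel and A.~Rosenberg. Warm-up free policy optimization: improved regret in
linear Markov decision processes. arXiv:2407.03065, 2024.

\bibitem[Dai et~al.(2023)]{dai}
Y.~Dai, H.~Luo, C.-Y.~Wei, and J.~Zimmert. Refined regret for adversarial MDPs
with linear function approximation. \emph{ICML}, 2023.

\bibitem[Jin et~al.(2020)]{jin}
C.~Jin, Z.~Yang, Z.~Wang, and M.~I.~Jordan. Provably efficient reinforcement
learning with linear function approximation. \emph{COLT}, 2020.

\bibitem[Kalai and Vempala(2005)]{kv}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems.
\emph{JCSS}, 2005.

\bibitem[Kong et~al.(2024)]{kong}
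F.~Kong, X.~Zhang, B.~Wang, and S.~Li. Improved regret bounds for linear
adversarial MDPs via linear optimization. \emph{TMLR}, 2024.

\bibitem[Kulkarni et~al.(2026)]{kulkarni}
A.~Kulkarni, K.~Nguyen, W.~Chang, and Y.~Dai. Introducing feedback delays to
non-delayed adversarial MDPs: optimal $\sqrt S$ and $\sqrt K$ dependencies in
tabular and linear AMDPs. arXiv:2611.17214, 2026.

\bibitem[Lee et~al.(2020)]{lee}
C.-W.~Lee, H.~Luo, C.-Y.~Wei, and M.~Zhang. Bias no more: high-probability
data-dependent regret bounds for adversarial bandits and MDPs. \emph{NeurIPS},
2020.

\bibitem[L\'evy et~al.(2026)]{scp}
L.~L\'evy, J.-L.~Valeau, A.~Akhavan, and P.~Rebeschini. Self-concordant
perturbations for linear bandits. \emph{COLT}, 2026. arXiv:2510.24187.

\bibitem[Levy et~al.(2026)]{levy}
O.~Levy, A.~Rosenberg, A.~Cohen, and Y.~Mansour. Improved regret in adversarial
MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.

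\bibitem[Liu et~al.(2024)]{lwzim}
H.~Liu, C.-Y.~Wei, and J.~Zimmert. Towards optimal regret in adversarial linear
MDPs with bandit feedback. \emph{ICLR}, 2024.

\bibitem[Liu et~al.(2026)]{lwz}
H.~Liu, C.-Y.~Wei, and H.~Zhou. A computationally efficient and rate-optimal
algorithm for adversarial linear MDPs with (aggregate) bandit feedback.
arXiv:2610.30801, 2026.

\bibitem[Luo et~al.(2021)]{luo}
H.~Luo, C.-Y.~Wei, and C.-W.~Lee. Policy optimization in adversarial MDPs:
improved exploration via dilated bonuses. \emph{NeurIPS}, 2021.

\bibitem[Sherman et~al.(2023)]{sherman}
U.~Sherman, T.~Koren, and Y.~Mansour. Improved regret for efficient online
reinforcement learning with linear function approximation. \emph{ICML}, 2023.

\bibitem[Titsias and L\'azaro-Gredilla(2014)]{vi}
M.~Titsias and M.~L\'azaro-Gredilla. Doubly stochastic variational Bayes for
non-conjugate inference. \emph{ICML}, 2014.

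\bibitem[van Erven et~al.(2025)]{ve}
T.~van Erven, J.~Mayo, J.~Olkhovskaya, and C.-Y.~Wei. An improved algorithm for
adversarial linear contextual bandits via reduction. arXiv:2508.11931, 2025.

\bibitem[Wei(2026)]{wei}
C.-Y.~Wei. Follow the perturbed leader for linear bandits: $\sqrt T$ regret over
general action sets. arXiv:2610.17818, 2026.

\bibitem[Zanette et~al.(2020)]{zanette}
A.~Zanette, D.~Brandfonbrener, E.~Brunskill, M.~Pirotta, and A.~Lazaric.
Frequentist regret bounds for randomized least-squares value iteration.
\emph{AISTATS}, 2020.

\bibitem[Zimmert and Lattimore(2022)]{zl}
J.~Zimmert and T.~Lattimore. Return of the bias: almost minimax optimal high
probability bounds for adversarial linear bandits. \emph{COLT}, 2022.

\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\subsection{Linear MDPs}

The view of an adversarial linear MDP as a linear bandit over expected features
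appears in \citet{kong} and \citet{lwzim}. From \citet{lwz} we take the use of
Gibbs policies to keep covering numbers small. The term $\tau N$ in
\eqref{eq:f} corresponds to their enlargement of $\cK$ by a small ball.
Recursion~\eqref{eq:dot} plays the role of their feature evaluation, although it
appears here only in the analysis.

With per-step feedback, \citet{kulkarni} obtain $\tO(d^3H^4\sqrt K)$ regret and
\citet{levy} obtain $\tO((d^{3/2}H^{11/4}+d^{7/4}H^{9/4})\sqrt K)$, both with
high probability. These bounds are better than ours in that model. The latter
work also treats aggregate feedback in tabular MDPs. \citet{clrs} use reward
perturbations for linear MDPs with aggregate feedback and stochastic rewards.

Assigning an optimistic constant to uncertain states goes back to \citet{rmax}.
\citet{zanette} interpolate between such a constant and a regression estimate.
\citet{cr} avoid clipping by contracting uncertain features, and restart their
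learner in each epoch. Our planner follows these ideas, with the weight
$\omega_h$ chosen so that \eqref{eq:stop} holds for derivatives as well as
values. The epochs are a form of the rare switching of \citet{aps}.

\subsection{Perturbation Methods for Linear Bandits}

Bounding a shifted nonnegative integral by a Laplace density ratio is a device
of \citet{kv}, and smoothed potentials are developed by \citet{alst}.
\citet{scp} obtain square-root bandit regret by perturbation on the cube and the
ball. \citet{wei} does so on general action sets, with a perturbation covariance
built from past reward estimates. His estimator inverts the covariance of the
action vectors, which in our setting are unknown. We instead choose $W$ by a
stationarity condition, which gives an estimator that uses no action vectors.

The expression $\E f(z+W\xi)-\log\det W$ is the objective of variational
inference over a location--scale family \citep{vi}. Local search on a
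determinant is familiar from barycentric spanners \citep{ak}. Paying for bias by
increasing the learning rate or shrinking the cumulative estimate comes from
\citet{lee} and \citet{zl}, and is used against misspecification by \citet{ve}
and \citet{lwz}. Those analyses rest on self-concordance, whose role is played
here by the nonnegativity and homogeneity of $f_u$.

\section{Omitted Proof in Section~\ref{sec:sub}}\label{app:conf}

We use Theorem~1 of \citet{aps}. Let $x_t\in\R^d$ be predictable with respect to
a filtration, and let $\epsilon_t$ be adapted, conditionally centered, and
conditionally $R$-sub-Gaussian. Then, with probability at least $1-\delta$, for
all $k$,
\[
 \Big\|\sum_{t<k}x_t\epsilon_t\Big\|_{\Lambda^{-1}}^2
 \le2R^2\log\frac{\sqrt{\det\Lambda}}\delta,
 \qquad\text{where }\Lambda=I+\sum_{t<k}x_tx_t^\top .
\]

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
The class $\cV_{h+1}$ is deterministic and has at most $9d^2$ scalar parameters,
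each bounded by $5K+\beta$. The denominator in \eqref{eq:class} is at least one.
So, uniformly in $(s,a)$, both $|q|$ and the Lipschitz constant of $q$ in its
parameters are polynomial in $d,K,\beta$. Both $\log\pi(a\mid s)$ and
$\pi(a\mid s)$ are $(2/\tau)$-Lipschitz in $q$ for the supremum norm, and
$|\log\pi(a\mid s)|\le2\|q\|_\infty/\tau+\log A$. Hence $g$ is Lipschitz in its
parameters, with a constant polynomial in $K,p,A,\beta$. Partition the parameter
cube by a sufficiently fine grid, and choose one member of $\cV_{h+1}$ from each
cell that contains one. This gives a $(1/K)$-net in the supremum norm whose
log-cardinality is $O(d^2\log(KpA\beta))$.

Let $x_t=\phi_h(S_{t,h},A_{t,h})$ and
$\epsilon_t(g)=g(S_{t,h+1})-x_t^\top w_h(g)$. For fixed $g\in\cV_{h+1}$, given
the history through $A_{t,h}$, this noise is centered and $5$-sub-Gaussian by
Hoeffding's lemma. In an epoch starting at episode $k$,
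\[
 \widehat w_h(g)-w_h(g)
 =\Lambda_h^{-1}\Big(\sum_{t<k}x_t\epsilon_t(g)-w_h(g)\Big),
\]
and therefore
\[
 |\widehat P_hg-P_hg|
 \le\nu_h\Big(\Big\|\sum_{t<k}x_t\epsilon_t(g)\Big\|_{\Lambda_h^{-1}}
 +5\sqrt d\Big).
\]
Replacing $g$ by a nearest net point changes each $\epsilon_t(g)$ by at most
$2/K$, and so changes the norm by at most $2$. Apply the cited inequality with a
union bound over the layers and the nets, using $\det\Lambda_h\le(1+K)^d$. With
probability at least $1-1/K$, the parenthesis is $O(d\sqrt{\log(KpA\beta)})$ for
all $k,h,g$. This is at most $\beta$ when $C_\beta$ is a sufficiently large
universal constant.
\end{proof}

\end{document}
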